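\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gc}{\gamma^{cross}}
\newcommand{\go}{\gamma^{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A short derivation of the optimal regularizations\\ for Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How strongly should a generative model be regularized? For the spherical Gaussian model with an $L_2$ penalty, Fanthomme, Rizzato, Cocco and Monasson compared two answers: the strength $\go$ that maximizes the test likelihood, and the strength $\gc$ at which the test and generated likelihoods are equal. We give short, rigorous proofs of their analytical results. At high sampling, $\gc$ tends to the inverse of the sum of squared couplings per site; this follows from a resolvent identity and the mean of an inverse chi-square variable. For a single sample, $\go$ and $\gc$ are equal in every dimension, and one formula covers both phases of the model. We also compute the high-sampling limit of $\go$, which they left open. It equals that of $\gc$ for random Gaussian couplings, but not for all couplings.
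\end{abstract}

\section{Introduction}

Pairwise graphical models are used to describe high-dimensional data and to generate new data of the same kind, protein sequences being a prominent example; see \citet{cocco} for a review. Because the couplings are numerous, their inference is usually regularized, with a strength $\gamma$ tuned by cross-validation. Solvable models can reveal which features of the data decide the outcome of this tuning.

\citet{frcm} studied this question for Maximum A Posteriori (MAP) inference of an $n$-dimensional spherical Gaussian model from $p=\alpha n$ samples. With $J$ the true coupling matrix, they proposed that
\begin{equation}\label{eq:pred}
\go\simeq\gc\simeq\frac{n}{\sum_{i,j}J_{ij}^2}\,.
\end{equation}
Their paper has no numbered theorem, and its analytical content consists of two results. First, $\gc$ tends to the right-hand side of (\ref{eq:pred}) at large $\alpha$. This is derived, without error bounds, from a saddle-point approximation of the Wishart density and a linearization of the estimator. Second, $\go$ and $\gc$ have the same large-$n$ expressions when $p=1$. This is derived by expanding the inferred spectrum in $1/n$, in two regimes and separately for each criterion. The large-$\alpha$ limit of $\go$ is left open. We know of no other derivation of these results. In related work, \citet{vwp} studied the ridge estimator without the spherical constraint, and \citet{catania} computed its likelihoods at fixed $\alpha$ by random matrix theory. \citet{tula,tulb} analyzed the spherical model beyond MAP, for scarce or nearly low-dimensional data.

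Here we prove both results without expanding either the estimator or the Wishart density. At high sampling, a resolvent identity reduces the crossing to the train--test gap of the \emph{unregularized} estimator. That gap is classical: it underlies the criterion of \citet{akaike}, and its mean comes from the inverse Wishart law \citep{anderson,hartlap}. For one sample, the estimator moves along a half-line as $\gamma$ varies, which forces the two criteria to agree. Section~2 sets up the model and Section~3 states the results. Sections~4.1 and~4.2 contain the whole proof of the two results above. Section~4.3 treats the open limit, and Section~5 concludes.

\section{Spherical Gaussian Model and Regularization}

\subsection{Expression of the likelihood}

For real $n\times n$ matrices we write $\tau(A)=\frac1n\Tr A$, $\ip{A}{A'}=\tau(A^TA')$ and $|A|=\ip AA^{1/2}$. The operator norm is $\|A\|$, so that $|A|\le\|A\|$ and $|AA'A''|\le\|A\|\,|A'|\,\|A''\|$. Taking the traceless part of a matrix is an orthogonal projection. Throughout, $n\ge2$.

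As in \citet{frcm}, the partition function of a symmetric coupling matrix $A$ is defined by
\[
\log Z(A)=\tfrac12\min_{\nu>\lambda_{\max}(A)}\big[n\nu-\log\det(\nu I-A)\big].
\]
At the minimum, the covariance $C(A)=(\nu I-A)^{-1}$ satisfies $\tau(C(A))=1$. The bracket is jointly convex in $(\nu,A)$, so $\log Z$ is convex. It is also smooth, with $d\log Z=\frac12\Tr(C(A)\,dA)$.

Adding a multiple of $I$ to $A$ does not change $C(A)$. We therefore take the true couplings $J\neq0$ to be traceless, and set
\[
C=C(J),\qquad K=C^{-1}=\mu I-J,\qquad \kappa=\|K\|,\qquad m_k=\tau(J^k).
\]
The right-hand side of (\ref{eq:pred}) is $1/m_2$. Since $\tau(C)=1$, the smallest eigenvalue of $K$ is at most $1$ and the largest is at least $1$. Hence $1\le\kappa\le1+2\|J\|$. Also $m_2\le|K|^2\le\kappa^2$.

\subsection{MAP estimator of the couplings}

The data $x^1,\dots,x^p$ are independent with law $\mathcal N(0,C)$. Let $C^{emp}=\frac1p\sum_kx^k(x^k)^T$ and $t=\tau(C^{emp})$. Following \citet{frcm}, we rescale this matrix to $S=C^{emp}/t$. The estimator $J^*$ minimizes
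\[
-\frac\alpha2\Tr(AS)+\alpha\log Z(A)+\frac\gamma4\Tr A^2 ,\qquad\gamma>0 .
\]
This function of $A$ is strongly convex. With $\lambda=\gamma/\alpha$ and $C^*=C(J^*)$, the estimator is thus the unique solution of
\begin{equation}\label{eq:map}
\lambda J^*+C^*=S,
\end{equation}
and it is smooth in $\lambda$ by the implicit function theorem. Taking the trace gives $\tau(J^*)=0$. Thus $-J^*$ is the traceless part of $K^*=(C^*)^{-1}$, just as $-J$ is that of $K$.

If the data are not rescaled, the estimator has normalized trace $(t-1)/\lambda$. Its traceless part solves (\ref{eq:map}) with $S=C^{emp}-(t-1)I$, and has the same likelihoods (\ref{eq:L}) below. Theorems~1(a) and~2 are proved for both choices of $S$.

\subsection{Likelihoods of the test and generated sets}

The two likelihoods to be compared are
\begin{equation}\label{eq:L}
L_{test}=\tfrac12\Tr(J^*C)-\log Z(J^*),\qquad L_{gen}=\tfrac12\Tr(J^*C^*)-\log Z(J^*).
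\end{equation}
We denote by $\gc$ any $\gamma>0$ at which they are equal, and by $\go$ any global maximizer of $L_{test}$. With $\Delta=S-C$, which is traceless, eqn.~(\ref{eq:map}) gives
\begin{equation}\label{eq:G}
G(\lambda):=\tfrac2n\,(L_{gen}-L_{test})=\ip{J^*}{C^*-C}=\ip{J^*}{\Delta}-\lambda|J^*|^2 .
\end{equation}

\section{Values of the regularization strengths}

\subsection{Main result}

We write $\xi=O_P(\eps)$ when $\xi/\eps$ is bounded in probability, and set
\[
\eps=\frac{\kappa^3}{m_2\sqrt\alpha}+\kappa\sqrt{\frac\alpha n}\ \ge\ \frac1{\sqrt\alpha}+\sqrt{\frac\alpha n}\,.
\]

\begin{theorem}
\textup{(a)} Consider any sequence of models and sample sizes along which $\eps\to0$. With probability tending to one the likelihoods cross, and uniformly over all crossings
\[
\gc=\frac{n}{\sum_{i,j}J_{ij}^2}\,\big(1+O_P(\eps)\big).
\]
\textup{(b)} Let $p=1$, so that $S=n\,uu^T$ with $u$ a unit vector, and let $\theta=\frac1nu^TCu$. If $n\theta>1$, then $\go$ and $\gc$ exist, are unique, and
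\begin{equation}\label{eq:one}
\go=\gc=\frac n{n-1}\cdot\frac{n\theta}{n\theta-1}\,(1-\theta)^2 .
\end{equation}
If $n\theta\le1$, the likelihoods never cross and $L_{test}$ increases with $\gamma$, so that the best regularization is infinite.
\end{theorem}

\paragraph{High sampling.} Suppose that $\|J\|$ is bounded and $m_2$ is bounded away from zero. Then (a) holds along every sequence with $1\ll\alpha\ll n$, and therefore also when $n\to\infty$ first and $\alpha\to\infty$ next. No bound on $\|C\|$ is needed, so the condensed phase is included. Random couplings are handled by conditioning on $J$.

The limits can also be taken in the opposite order if the likelihoods are averaged over the training set. For any fixed $n$ and $J$, Appendix~A shows that, as $p\to\infty$ and uniformly for bounded $\gamma$,
\begin{equation}\label{eq:avg}
2\alpha\,\E\,(L_{gen}-L_{test})\longrightarrow n+1-\frac2n-\gamma\sum_{i,j}J_{ij}^2 .
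\end{equation}
The zero of this limit is again the value in (\ref{eq:pred}), to leading order in $n$.

\paragraph{Single sample.} Eqn.~(\ref{eq:one}) contains both large-$n$ formulas of \citet{frcm}. In the disordered phase $\|C\|=o(n)$, so $\theta\to0$ and (\ref{eq:one}) is equivalent to $n\theta/(n\theta-1)$. In the condensed phase $\|C\|\ge\rho n$ for a constant $\rho>0$. Keeping only the top eigenvector of $C$ gives $\theta\ge\rho^2y^2/t$, where $y$ is standard normal and $\E t=1$. Then $n\theta\to\infty$ in probability, and (\ref{eq:one}) is equivalent to $(1-\theta)^2$.

\subsection{Comparison of the two criteria at high sampling}

The next statement decides when the first relation in (\ref{eq:pred}) becomes exact. It is not used in the proof of Theorem~1.

\begin{theorem}
Let $\|J\|$ be bounded, $m_2$ be bounded away from zero, and $1\ll\alpha\ll n$. With probability tending to one $L_{test}$ has a global maximizer, and uniformly over all maximizers
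\[
\go=\frac{\mu^2+2m_2}{\mu^2m_2-2\mu m_3+m_4}+O_P(\eps).
\]
\end{theorem}

This fraction equals $1/m_2$ exactly when $m_4-2m_2^2=2\mu m_3$.

\paragraph{Random Gaussian couplings.} For couplings of variance $\sigma^2/n$ from the Gaussian Orthogonal Ensemble, $\|J\|\to2\sigma$ and $(m_2,m_3,m_4)\to(\sigma^2,0,2\sigma^4)$ in probability \citep[Section~2.1]{agz}. Removing the trace does not affect these limits. Hence $\go$ and $\gc$ both tend to $1/\sigma^2$, for every $\sigma>0$.

\paragraph{Uniform ring.} For nearest-neighbor couplings $\sigma$ on a ring, the eigenvalues of $J$ are $2\sigma\cos(2\pi k/n)$. For $n>4$ we have $(m_2,m_3,m_4)=(2\sigma^2,0,6\sigma^4)$, and the normalization of $C$ gives $\mu^2\to1+4\sigma^2$. Hence $\go/\gc\to(1+8\sigma^2)/(1+7\sigma^2)$, which lies strictly between $1$ and $8/7$.

\section{Proofs at high and low sampling ratios}

\subsection{Behavior of $\gc$ for $\alpha\to\infty$}

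\paragraph{Location of the crossings.} This step is deterministic. Suppose that $S$ is positive definite, and let
\[
Q=S^{-1},\qquad B=\max(\|Q\|,\kappa),\qquad g=-\ip Q\Delta=\tau(QC)-1 .
\]
Let $v$ be a unit eigenvector of $J^*$ for its lowest eigenvalue, which is nonpositive because $\tau(J^*)=0$. Then $v$ is also a lowest eigenvector of $C^*$, and (\ref{eq:map}) gives $v^TC^*v\ge v^TSv$. Hence $\|K^*\|\le B$, and so $\|J^*\|\le B$. Likewise $\|J\|\le B$.

The resolvent identity and (\ref{eq:map}) give
\begin{equation}\label{eq:res}
K^*-Q=\lambda K^*J^*Q,\qquad K^*-K=K^*(C-C^*)K .
\end{equation}
Since $\Delta$ is traceless, the first formula yields
\[
\ip{J^*}\Delta=-\ip{K^*}\Delta=g-\lambda\ip{K^*J^*Q}\Delta .
\]
The second yields $|J^*-J|\le|K^*-K|\le B^2|C^*-C|$, so $|J^*|^2$ is within $2B^3|C^*-C|$ of $m_2$. Inserting both facts in (\ref{eq:G}), we obtain for all $\lambda>0$
\begin{equation}\label{eq:key}
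\big|G(\lambda)-g+\lambda m_2\big|\le\lambda B^3\big(|\Delta|+2|C^*-C|\big).
\end{equation}
In particular $G(0^+)=g$. Moreover $\Delta=(C^*-C)+\lambda J^*$, and the two summands have scalar product $\lambda G(\lambda)$. Wherever $G(\lambda)\ge0$ we therefore have $|C^*-C|\le|\Delta|$, and the right-hand side of (\ref{eq:key}) is at most $\lambda m_2\delta$, where $\delta=3B^3|\Delta|/m_2$.

If $g>0$ and $\delta<1$, it follows that $G$ is positive near $0$ and negative for $\lambda>g/(m_2(1-\delta))$. So a crossing exists, and every crossing satisfies
\begin{equation}\label{eq:sandwich}
\frac{\alpha g}{1+\delta}\le m_2\,\gc\le\frac{\alpha g}{1-\delta}\,.
\end{equation}
It remains to show that $\delta=O_P(\eps)$ and $\alpha g=1+O_P(\eps)$.

\paragraph{Estimate of $\delta$.} Choose a basis in which $C=\mathrm{diag}(c_i)$, with $\sum_ic_i=n$. Then $W=K^{1/2}C^{emp}K^{1/2}=\frac1pYY^T$, where $Y$ is an $n\times p$ matrix of independent standard normal variables. The entries of $W-I$ have mean square at most $2/p$, so
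\[
\E(t-1)^2\le2/p,\qquad \E|C^{emp}-C|^2\le2/\alpha .
\]
As $|C|\le\sqrt n$, both choices of $S$ give $|\Delta|=O_P(\alpha^{-1/2})$.

We use one standard bound \citep[Theorem~II.13]{ds}: for $p\ge n$ and $s>0$, all singular values of $Y$ are within $\sqrt n+s$ of $\sqrt p$, with probability at least $1-2e^{-s^2/2}$. Taking $s=\sqrt n$ gives $\|W-I\|=O_P(\alpha^{-1/2})$. The matrix $\widetilde W=K^{1/2}SK^{1/2}$ equals $W/t$ or $W-(t-1)K$, so
\begin{equation}\label{eq:W}
\|\widetilde W-W\|=O_P(\kappa p^{-1/2})=O_P(\eps/\alpha).
\end{equation}
With probability tending to one we thus have $S\succeq C/2$ and $B\le2\kappa$. Hence $\delta=O_P(\eps)$.

\paragraph{Estimate of $g$.} By (\ref{eq:W}), $g=\tau(\widetilde W^{-1})-1=\tau(W^{-1})-1+O_P(\eps/\alpha)$. The Schur complement formula gives $(W^{-1})_{ii}=p/d_i^2$, where $d_i$ is the distance from row $i$ of $Y$ to the span of the other $n-1$ rows. Thus $d_i^2$ is chi-square with $p-n+1$ degrees of freedom, and $(W^{-1})_{ii}$ has mean $p/(p-n-1)$ and standard deviation $O(p^{-1/2})$. Their average $\tau(W^{-1})$ has the same mean and no larger standard deviation. Therefore
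\[
\alpha g=\frac{\alpha(n+1)}{p-n-1}+O_P(\eps)=1+O_P(\eps).
\]
With (\ref{eq:sandwich}), this proves Theorem~1(a).\qed

\subsection{Behavior of $\gc$ and $\go$ for a single sample}

Here $\lambda=n\gamma$ and $S=n\,uu^T$. We parametrize the estimator by its variance $a\in(1,n)$ along $u$. Put $b=(n-a)/(n-1)$ and $\beta=1/b-1/a$, and consider
\[
C_a=a\,uu^T+b\,(I-uu^T),\qquad J_a=\beta\,(uu^T-I/n).
\]
Then $\tau(C_a)=1$ and $C_a^{-1}+J_a$ is a multiple of $I$, so $C_a=C(J_a)$. Since $S-C_a=nb\,(uu^T-I/n)$, the matrix $J_a$ solves (\ref{eq:map}) exactly when
\begin{equation}\label{eq:path}
\gamma=\frac b\beta=\frac{b^2}{1-b/a}\,.
\end{equation}
As $a$ increases from $1$ to $n$, $b$ decreases from $1$ to $0$, and $\gamma$ decreases strictly from $\infty$ to $0$. So the $J_a$ are all the MAP estimators. Using $\Tr[(uu^T-I/n)(C_a-C)]=a-n\theta$, we find
\[
L_{gen}-L_{test}=\frac\beta2\,(a-n\theta),\qquad
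\frac{dL_{test}}{da}=-\frac12\frac{d\beta}{da}\,(a-n\theta),
\]
where $\beta>0$ and $d\beta/da>0$. Note that $n\theta<\Tr C=n$. If $n\theta>1$, the only crossing and the only maximum are both at $a=n\theta$, where (\ref{eq:path}) becomes (\ref{eq:one}). If $n\theta\le1$, then $L_{gen}>L_{test}$ everywhere, and $L_{test}$ decreases with $a$, that is, increases with $\gamma$. This proves Theorem~1(b).\qed

\medskip
The mechanism is that a crossing is a point where $L_{test}$ is stationary under rescaling of the couplings, a fact used by \citet{tula} in their study of the sampling temperature. With one sample, changing $\gamma$ is such a rescaling.

\subsection{Behavior of $\go$ for $\alpha\to\infty$}

We now prove Theorem~2. We keep the notation of Section~4.1 and work on the event $S\succeq C/2$, on which $B$ is bounded. Let $\ell=\frac2nL_{test}$, and let primes denote derivatives in $\lambda$.

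\paragraph{Derivative of the test likelihood.} The matrices $V=-(J^*)'$ and $\Gamma=-(C^*)'$ are traceless, and differentiating (\ref{eq:map}) gives $J^*=\Gamma+\lambda V$. Moreover $V$ is the traceless part of $(K^*)'=K^*\Gamma K^*$, so $\ip V\Gamma=\tau(K^*\Gamma K^*\Gamma)\ge0$. It follows that
\[
\ip V{J^*}\ge0,\qquad|\Gamma|\le|J^*|,\qquad|V|\le B^3 .
\]
Put $J_0=\tau(Q)I-Q$. In the norm $|\cdot|$, eqn.~(\ref{eq:res}) gives $K^*=Q+O(\lambda)$, so both $J^*$ and $\Gamma$ equal $J_0+O(\lambda)$. Also $Q-K=-Q\Delta K=O(|\Delta|)$. Therefore
\begin{equation}\label{eq:der}
\ell'=\ip V{C^*-C}=\ip{K^*\Gamma K^*}{\Delta-\lambda J^*}=h-\lambda\big[D+O(|\Delta|+\lambda)\big],
\end{equation}
where $h=\ip{QJ_0Q}\Delta$ and $D=\tau(K^2J^2)=\mu^2m_2-2\mu m_3+m_4$. By the Cauchy--Schwarz inequality, $D\ge\tau(KJ)^2=m_2^2$.

\paragraph{Estimate of $h$.} Let $X=W-I$ and $R=\widetilde W^{-1}$. In operator norm, Section~4.1 gives $X=O_P(\alpha^{-1/2})$, $\widetilde W-I=X+O_P(\eps/\alpha)$ and $R=I-X+O_P(1/\alpha)$. Since $Q=K^{1/2}RK^{1/2}$, we have for $k=2,3$
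\begin{align*}
\ip{Q^k}\Delta&=\tau\big((RK)^{k-1}R\,(\widetilde W-I)\big)\\
&=\tau(K^{k-1}X)-\sum_{r=0}^{k-1}\tau(K^rXK^{k-1-r}X)+O_P(\eps/\alpha).
\end{align*}
Recall that $K$ is diagonal. The first term is centered with variance $O(1/(np))$, so it is $O_P(\eps/\alpha)$. For the others,
\[
\alpha\,\tau(K^rXK^sX)=\frac1{n^2}\sum_{i,j}K_{ii}^rK_{jj}^s\;pX_{ij}^2=\tau(K^r)\,\tau(K^s)+O_P(n^{-1/2}).
\]
Indeed, $pX_{ij}^2$ has mean $1+\delta_{ij}$ and bounded variance, and terms with disjoint indices are independent, so only $O(n^3)$ covariances are nonzero. Now $\tau(K)=\mu$ and $\tau(K^2)=\mu^2+m_2$, while $QJ_0Q=\tau(Q)Q^2-Q^3$ with $\tau(Q)=\mu+O(|\Delta|)$. Hence
\begin{equation}\label{eq:h}
\alpha h=-2\mu^2+(3\mu^2+2m_2)+O_P(\eps)=\mu^2+2m_2+O_P(\eps).
\end{equation}

\paragraph{Location of the maximum.} The following statements hold with probability tending to one. For a small enough constant $\lambda_1>0$, the bracket in (\ref{eq:der}) is at least $D/2$ on $(0,\lambda_1]$. The function $\ell+\ip{J^*}\Delta$ has derivative $-\lambda\ip V{J^*}\le0$, and $|\ip{J^*}\Delta|\le B|\Delta|$. So for all $\lambda\ge\lambda_1$,
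\[
\ell(\lambda)\le\ell(\lambda_1)+2B|\Delta|\le\ell(0^+)+h\lambda_1-\tfrac14D\lambda_1^2+2B|\Delta|<\ell(0^+).
\]
As $\ell'(0^+)=h>0$, the global maximum is attained, and only in $(0,\lambda_1)$. At a maximizer, (\ref{eq:der}) first gives $\lambda\le2h/D=O_P(1/\alpha)$, and then $\go=\alpha h/(D+O_P(\eps))$. With (\ref{eq:h}), this proves Theorem~2.\qed

\section{Conclusion}

At high sampling, the crossing occurs where the train--test gap of the unregularized estimator, close to $1/\alpha$ whatever the couplings, balances the cost $\gamma m_2/\alpha$ of the penalty. For a single sample, the two criteria agree because the estimator has only one degree of freedom. The prediction (\ref{eq:pred}) is asymptotically exact in full for random Gaussian couplings, whereas for general couplings $\go$ also depends on the third and fourth spectral moments. Intermediate sampling ratios, Potts models and the $L_1$ penalty, which \citet{frcm} explored numerically, are not covered by these proofs.

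\appendix
\section{Averaged likelihoods at fixed size}

We prove (\ref{eq:avg}), with $n$ and $J$ fixed and $S=C^{emp}/t$. Since $|C^*-C|\le|\Delta|+\lambda B$, eqn.~(\ref{eq:key}) gives
\[
|\alpha G-\alpha g+\gamma m_2|\le\gamma B^3\big(3|\Delta|+2\gamma B/\alpha\big).
\]
We have $B\le\kappa(1+t\Tr W^{-1})$, where $t=\frac1n\sum_jc_jW_{jj}$ and $\Tr W^{-1}=\sum_ip/d_i^2$. By the chi-square laws of $pW_{jj}$ and $d_i^2$, each moment of $B$ stays bounded as $p\to\infty$. Also $|\Delta|\le2\sqrt n$, and $|\Delta|\to0$ in probability. The mean of the right-hand side therefore tends to zero, uniformly for bounded $\gamma$.

It remains to average $g=t\,\tau(W^{-1})-1$. The variable $d_i^2$ is independent of the other rows of $Y$. It is also independent of $pW_{ii}-d_i^2$, which is chi-square with $n-1$ degrees of freedom. Hence
\[
\E\big[W_{jj}(W^{-1})_{ii}\big]=\frac{p-2\delta_{ij}}{p-n-1},\qquad\text{so that}\qquad
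\E g=\frac{n+1-2/n}{p-n-1}\,.
\]
Since $2\alpha(L_{gen}-L_{test})=n\alpha G$ and $n\alpha=p$, eqn.~(\ref{eq:avg}) follows.\qed

\end{document}
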